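\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathbb G_n}
\newcommand{\W}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Testing Homogeneity for Normal Mixture Models with Unknown Variances: Variational Free Energy in Every Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis test based on variational Bayes needs the variational free energy up to a vanishing error. This accuracy has been reached for strongly identifiable mixtures, such as normal mixtures with known variance. We reach it for univariate normal mixtures with unknown means and variances under the conjugate prior, for any numbers of true and redundant components and every Dirichlet hyperparameter $\phi$. For $\phi>3/2$, the statistic comparing $K$ components with one has a $\chi^2_{2K-2}$ fluctuation. For $\phi<3/2$, its constant order term is deterministic. At $\phi=3/2$, each redundant component lowers the free energy by an additional $\frac14\log\log n+\frac12\log\log\log n$, and the remainder has an extreme value law. All constants are explicit.
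\end{abstract}

\section{Introduction}

Normal mixtures are a standard description of data that come from several populations. Whether one population suffices is the question of homogeneity, and in most applications it must be answered without knowing the variances.

The problem is hard because the null hypothesis lies on singular points of the model. The likelihood ratio diverges when the means are unbounded \cite{Har}, and then has an extreme value limit \cite{LS}. Penalties restore a tractable limit \cite{CCK}. With unequal variances, Chen and Li \cite{CL} obtained a $\chi^2_2$ limit for the EM test of one component against two, and Kasahara and Shimotsu \cite{KS} treated a general null order.

A Bayesian test uses the marginal likelihood ratio, which variational Bayes approximates at low cost. Watanabe and Watanabe \cite{WW} bounded the $\log n$ term of the variational free energy, and Wang and Yang \cite{WY} determined it on compact parameter sets. For components with $d$ parameters it has a phase transition at $\phi=(d+1)/2$. A test also needs the constant order term. Kariya and Watanabe \cite{KW} derived this term for the model $(1-a)\mathcal N(0,1)+a\mathcal N(b,1)$ with $\phi>1$, assuming that the fitted $b$ is small. They found a $\chi^2_1$ fluctuation and proposed the VB test.

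The closest later work is that of Pham, Le and Ho \cite{PLH}. They analyze the constant order problem below, at and above the threshold, for exponential family mixtures of any order. They assume a compact parameter set, second order strong identifiability, and an envelope for the density ratios with more than two moments. All three assumptions fail for normal mixtures with unknown variances. The conjugate prior has unbounded support, the heat equation destroys strong identifiability \cite{HN}, and the density ratio of a wide component is not square integrable.

In this paper, we determine the constant order term for this model in all three regimes, with no assumption on the location of the optimum (Theorems 1, 2 and 3). Above the threshold, the $\chi^2_1$ of \cite{KW} becomes a $\chi^2_{2K-2}$. At the threshold, the form of the answer changes, because the free energy is no longer within $O_p(1)$ of its $\log n$ term. The cause is a redundant component whose variance approaches twice the largest true variance, a value also known to be special in sparse signal detection \cite{CJJ}.

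\section{Bayesian hypothesis test}

Let $g_\theta$ be the normal density with mean $m$ and precision $\lambda$, where $\theta=(m,\lambda)$. The model with $K$ components is
\[
p_w(x)=\sum_{k=1}^K a_kg_{\theta_k}(x),\qquad w=(a_k,\theta_k)_{k\le K}.
\]
The weights have the symmetric Dirichlet prior with parameter $\phi>0$ and normalizing constant $B_K=\Gamma(\phi)^K/\Gamma(K\phi)$. Independently, each $\theta_k$ has the normal-gamma prior $e^{-J(\theta)}\lambda^{-1/2}dm\,d\lambda$, where
\[
J(\theta)=\tfrac12\{\lambda(\beta_0m^2+\gamma_0)-\nu_0\log\lambda\}+J_0 .
\]
Here $\beta_0,\gamma_0,\nu_0>0$, and $J_0$ makes the total mass one. We write $\varphi(w)$ for the joint prior. Positive constants $c,C$ may change from line to line and do not depend on $n$. Note that
\begin{equation}\label{J}
J(\theta)\ge c(\lambda+|\lambda m|+\lambda m^2+|\log\lambda|)-C .
\end{equation}

The null hypothesis has $K_0$ components and the alternative has $K=K_0+r$, with $r\ge1$. Homogeneity is the case $K_0=1$. Throughout, $X_1,\dots,X_n$ are drawn independently from a fixed null density
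\[
p_0=\sum_{j=1}^{K_0}a_j^*g_j,\qquad g_j=g_{\theta_j^*},
\]
with positive weights and distinct $\theta_j^*$.

Let $y_{ik}\in\{0,1\}$ indicate the component of $X_i$. The variational free energy and the test statistic are
\[
F_n(K)=\min_{q,q'}\mathbb E_{q(y)q'(w)}\log\frac{q(y)q'(w)}{\varphi(w)\prod_{i,k}\{a_kg_{\theta_k}(X_i)\}^{y_{ik}}},
\qquad \Delta_n=F_n(K)-F_n(K_0).
\]

\section{Variational approximation as a penalized likelihood}

For $t\ge0$ put $\eta=(\nu_0+t)/2$, and define
\begin{align*}
\Psi(t)&=\log\Gamma(t+\phi)+\tfrac12\log\frac{2\pi}{\beta_0+t}+\log\Gamma(\eta)+\eta-\eta\log\eta,\\
h(u)&=\sup_{t\ge0}\{t\log u-\Psi(t)\}-u,\qquad h(0)=-\Psi(0).
\end{align*}
The function $\Psi$ is strictly convex, since $(\log\Gamma)''(\eta)>1/\eta$. Stirling's formula gives $e^{\Psi'(t)}=t+O(1)$, so the supremum is attained at $t=u+O(1)$. Hence
\begin{equation}\label{h}
|h'(u)|\le\frac C{1+u},\qquad h(u)=\Big(\frac32-\phi\Big)\log u-\log(4\pi^{3/2})+o(1)\quad(u\to\infty).
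\end{equation}
Let
\[
\ell_n(w)=\sum_i\log\frac{p_w(X_i)}{p_0(X_i)},\qquad
\Omega_K(w)=\sum_{k=1}^K\{h(na_k)+J(\theta_k)\}-\ell_n(w).
\]
By \eqref{J}, $\Omega_K$ attains its minimum.

\begin{lemma}\label{red}
$\Delta_n=r\phi\log n+\log(B_K/B_{K_0})+\min\Omega_K-\min\Omega_{K_0}+O(1/n)$.
\end{lemma}

\begin{proof}
Write $\hat y_{ik}=\mathbb E_qy_{ik}$ and $t_k=\sum_i\hat y_{ik}$. For given $\hat y$, independent labels maximize the entropy of $q$. Optimizing $q'$ leaves a Dirichlet integral and one integral for each $\theta_k$. In the latter, $e^{-J}\prod_ig_\theta(X_i)^{\hat y_{ik}}$ is proportional to $\lambda^\eta\exp[-\lambda\{(\beta_0+t_k)(m-\hat m)^2/2+b\}]$ with $b>0$. Its integral against $\lambda^{-1/2}dm\,d\lambda$ equals its maximum times $\sqrt{2\pi/(\beta_0+t_k)}\,\Gamma(\eta)(e/\eta)^\eta$. Thus $F_n(K)-\log\{B_K\Gamma(n+K\phi)\}$ equals
\[
\min_{\hat y,\theta}\Big\{\sum_{i,k}\hat y_{ik}\log\frac{\hat y_{ik}}{g_{\theta_k}(X_i)}+\sum_k[J(\theta_k)-\Psi(t_k)]\Big\}.
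\]
By convexity, $-\Psi(t)=\min_u\{h(u)+u-t\log u\}$, attained at $u=e^{\Psi'(t)}$. Insert this identity and minimize over $\hat y$. With $U=\sum u_k$ and $a_k=u_k/U$ we get
\[
\min_{u,\theta}\Big\{\sum_k[h(Ua_k)+J(\theta_k)]+U-n\log U-\sum_i\log p_w(X_i)\Big\}.
\]
Some minimizer has $u_k=t_k+O(1)$, and so $U=n+O(1)$. By \eqref{h}, imposing $U=n$ changes the minimum by $O(1/n)$. Now subtract the same formula for $K_0$ and use Stirling's formula.
\end{proof}

\section{Phase transition in the Dirichlet hyperparameter}

In this section, we locate the minimizer of $\Omega_K$ and treat the phase $\phi<3/2$. Lemmas 2--7 are proved in the appendix.

\subsection{Location of the minimizer}

Let $P$ be expectation under $p_0$ and $\|\cdot\|$ the norm of $L^2(p_0)$. Put $\G f=n^{-1/2}\sum_i\{f(X_i)-Pf\}$ and $Q_n(s)=\G s-\frac12\|s\|^2$.

Let $\lambda_0$ be the smallest true precision. Among the true components with this precision, let $m_-$ and $m_+$ be the smallest and largest means, and let $p_\pm$ be the corresponding terms $a_j^*g_j$. Then $p_\pm\le p_0$, and $p_\pm/p_0\to1$ exponentially fast as $x\to\pm\infty$. Set
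\[
L=\log\log n,\qquad R=\sqrt{2\log n/\lambda_0},\qquad\varepsilon=\lambda_0/100 .
\]
Let $D=[x_-,x_+]$ leave probability $1/(nL)$ on each side. It contains the whole sample with probability at least $1-2/L$. Normal tail estimates give $x_\pm=\pm R+O(1)$ and
\begin{equation}\label{tail}
np_0(x)\ge c(R/L)e^{cR\dist(x,\partial D)}\qquad(x\in D).
\end{equation}
Define
\begin{gather*}
f_w=p_w/p_0-1,\qquad s_w=\sqrt nf_w1_D,\qquad T(w)=2+\max_k(\lambda_k+|\lambda_km_k|),\\
H(w)^2=n\int(\sqrt{p_w}-\sqrt{p_0})^2,\qquad
\tilde\ell_n(w)=\sum_i\log\{1+(f_w1_D)(X_i)\}-nP(f_w1_D).
\end{gather*}
Since $1+x\le e^x$, we have $\mathbb Ee^{\tilde\ell_n(w)}\le1$. When the sample lies in $D$,
\begin{equation}\label{tilde}
\ell_n(w)=\tilde\ell_n(w)+\frac2L-n\int_{D^c}p_w .
\end{equation}
Let $\W$ be the set of $w$ with at most $K$ components, $H(w)\le L^3$ and $\max_kJ(\theta_k)\le L^3$.

Every function class below lies in a family built from a bounded number of real parameters by arithmetic, $\exp$, $\log$ and inequalities. Such a family is VC-subgraph \cite{Wil,Las}. For a subclass with envelope $\Phi$, the $L^2(p_0)$ covering number $N(\delta)$ and the empirical process therefore satisfy \cite[Theorems 2.6.7, 2.14.1]{VW}
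\begin{equation}\label{vc}
N(\delta)\le(2+\|\Phi\|/\delta)^C,\qquad \mathbb E\sup|\G f|\le C\|\Phi\| .
\end{equation}
If $\sigma\ge\sup\|f\|$ and $\Lambda=\log(e+\|\Phi\|/\sigma)$, then also \cite[Corollary 5.1]{CCKato}
\begin{equation}\label{max}
\mathbb E\sup|\sqrt n\,\G f|\le C\big(\sigma\sqrt{n\Lambda}+\|\Phi\|_\infty\Lambda\big).
\end{equation}

The following lemma takes the place of strong identifiability.

\begin{lemma}\label{sum}
There is an integer $M\ge2K$ with the following properties. Let $E(x)=\sum_{k\le2K}c_ke^{\alpha_kx+\beta_kx^2}=\sum_iA_ix^i$ with real parameters, and put $[E]=\max_{i\le M}|A_i|$ and $\tau=\max_k\max(|\alpha_k|,|\beta_k|^{1/2})$.
\begin{itemize}
\item[(a)] If $\tau$ is small enough, then $|E(x)-\sum_{i\le M}A_ix^i|\le C\tau[E]e^{\varepsilon x^2}$ for all $x$.
\item[(b)] If $\tau\le1$, then $|E|\ge c[E]$ on a subinterval of $[0,1]$ of length $c$.
\item[(c)] Fix $\rho>0$. Split the terms into groups whose exponents $(\alpha_k,\beta_k)$ are at least $\rho$ apart. Then the sum $E^\circ$ over any group satisfies $[E^\circ]\le(2+\tau)^C[E]$.
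\end{itemize}
\end{lemma}

The exponent of $g_\theta$ is $(\lambda m,-\lambda/2)$. Fix a small $\rho>0$, and link any two fitted or true components whose exponents are less than $\rho$ apart. No chain of links joins two true components. A fitted component is \emph{near} $j$ if a chain joins it to $g_j$, and \emph{far} if it is near no $j$. Put
\[
E_j=\sum_{k\text{ near }j}a_kg_{\theta_k}/g_j-a_j^*,\qquad f_w^{\rm near}=\sum_jE_jg_j/p_0,
\]
so that $f_w=f_w^{\rm near}+\sum_{k\text{ far}}a_kg_{\theta_k}/p_0$.

\begin{lemma}\label{str}
For each small $\rho$ and all large $n$, every $w\in\W$ satisfies $\|s_w\|\le L^C$ and $|E_j(x)|\le n^{-1/2}L^Ce^{\varepsilon x^2}$, and its far weights are at most $n^{-1/3}$.
\end{lemma}

Integrating the bound on $E_j$ against $g_j$ shows that the weights near $j$ sum to $a_j^*+o(1)$. So at most $r$ components are far. The same bound shows that $|f_w^{\rm near}|\le n^{-1/3}$ on $D$, and that the near components put mass $o(1/n)$ outside $D$. In particular $f_w\ge-1/2$ on $D$, which gives, for $w\in\W$ and any $w'$,
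\begin{equation}\label{mod}
H(w')\le H(w)+2\|s_w-s_{w'}\|+\Big(n\int_{D^c}p_{w'}\Big)^{1/2}+1 .
\end{equation}

\begin{lemma}\label{lik}
\begin{itemize}
\item[(a)] For any sequence $T_n\ge\log n$, $\ell_n(w)+cH(w)^2\le O_p(\log^2T_n)$ uniformly over $T(w)\le T_n$.
\item[(b)] $\tilde\ell_n(w)-\tilde\ell_n(w')=o_p(1)$ uniformly over $w,w'\in\W$ with $\|s_w-s_{w'}\|\le L^{-4}$.
\item[(c)] $\tilde\ell_n(w)=Q_n(s_w)+o_p(1)$ uniformly over $w\in\W$ with $\sup_D|f_w|\le1/\log n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{loc}
A minimizer $w$ of $\Omega_K$ has $H(w)=O_p(L)$, and the following hold with probability tending to one. It lies in $\W$. If $\phi<3/2$, its $r$ smallest weights are at most $e^{L^3}/n$. If $\phi>3/2$, all its weights are at least $e^{-L^3}$. This remains true for $r=0$.
\end{lemma}

\subsection{Asymptotic form of $\Delta_n$ when $\phi<3/2$}

\begin{theorem}
If $\phi<3/2$, then
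\[
\Delta_n=r\phi\log n+\log(B_K/B_{K_0})+r(\min h+\min J)+o_p(1).
\]
\end{theorem}

\begin{proof}
Let $w$ minimize $\Omega_K$. Form $w'$ by deleting its $r$ lightest components and renormalizing. For a deleted component put $\gamma=na_kg_{\theta_k}$, so that $\gamma\le e^{2L^3}$. Its contribution to $s_w$ has squared norm $\int_D\gamma^2/(np_0)$.

Suppose that $\dist(x,\partial D)\le L^{-3}$ and $\gamma(x)\ge1$. Then $\lambda_k(x-m_k)^2\le4L^3$. As $\lambda_k\le CL^3$, we have $|(\log\gamma)'|\le CL^3$ within distance $2L^{-3}$ of $x$. Hence
\[
cL^{-3}\gamma(x)\le n\int_{D^c}p_w\le2H(w)^2+4/L ,
\]
and $\gamma(x)\le CL^9$. At points of $D$ farther from $\partial D$, \eqref{tail} gives $np_0\ge e^{cR/L^3}$. Using \eqref{tail} on both parts, we obtain $\int_D\gamma^2/(np_0)\le L^C/R$.

The renormalization changes $s_w$ by $O(e^{L^3}/\sqrt n)$ in norm. So $\|s_w-s_{w'}\|\le L^{-4}$, and $w'\in\W$ by \eqref{mod}. All $K_0$ components of $w'$ are near. Thus \eqref{tilde} and Lemma \ref{lik}(b) give $\ell_n(w)\le\ell_n(w')+o_p(1)$. With \eqref{h}, this yields
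\[
\min\Omega_K\ge\min\Omega_{K_0}+r(\min h+\min J)-o_p(1).
\]

Conversely, add to a minimizer of $\Omega_{K_0}$ exactly $r$ components with weight $(\operatorname{argmin}h)/n$ and parameter $\operatorname{argmin}J$, and rescale the other weights. Now $\gamma$ is bounded and $\int_{D^c}\gamma\to0$. The same estimates show that $\ell_n$ changes by $o_p(1)$. Lemma \ref{red} completes the proof.
\end{proof}

\section{Asymptotic distribution of the variational free energy}

For $\phi\ge3/2$ the constant order term is random. Put
\[
\Delta_n^0=\frac{3r}2\log n+\log\frac{B_K}{B_{K_0}}-r\log(4\pi^{3/2}).
\]

\subsection{Asymptotic form of $\Delta_n$ when $\phi>3/2$}

We first identify the perturbations that arise when one normal component splits into $k$.

\begin{lemma}\label{mom}
Fix $c_1,\dots,c_k>0$ and write $\sum_{l\le k}c_le^{\alpha_lx+\beta_lx^2}=\sum_iA_ix^i$. The map $(\alpha,\beta)\mapsto(A_1,\dots,A_{2k})$ is onto $\mathbb R^{2k}$. Moreover, with $\tau$ as in Lemma \ref{sum}, $\tau\le C\max_{1\le i\le2k}|A_i|^{1/i}$, locally uniformly in $c_1,\dots,c_k$.
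\end{lemma}

For a vector $\mathbf k=(k_1,\dots,k_{K_0})$ of positive integers, let $V_{\mathbf k}$ consist of the mean zero functions $\sum_jP_jg_j/p_0$, where $P_j$ is a polynomial of degree at most $2k_j$. If $\sum k_j=K$, the orthogonal complement of $V_{(1,\dots,1)}$ in $V_{\mathbf k}$ has dimension $2r$. Let $\xi_n^2(\mathbf k)$ be the sum of $(\G v)^2$ over an orthonormal basis of this complement. By the central limit theorem these variables converge jointly, each to a $\chi^2_{2r}$ variable.

\begin{theorem}
If $\phi>3/2$, then
\[
\Delta_n=\Delta_n^0+\min_{k_1+\dots+k_{K_0}=K}\Big\{c(\mathbf k)-\frac12\xi_n^2(\mathbf k)\Big\}+o_p(1),
\]
where
\[
c(\mathbf k)=\sum_j\Big[(k_j-1)J(\theta_j^*)+\Big(\phi-\frac32\Big)\{k_j\log k_j-(k_j-1)\log a_j^*\}\Big].
\]
In particular, for $K_0=1$,
\[
\Delta_n=\Delta_n^0+(K-1)J(\theta^*)+\Big(\phi-\frac32\Big)K\log K-\frac12\xi_n^2+o_p(1),
\]
where, in terms of the Hermite polynomials $\mathrm{He}_l$,
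\[
\xi_n^2=\sum_{l=3}^{2K}\frac1{n\,l!}\Big\{\sum_i\mathrm{He}_l\big(\sqrt{\lambda^*}(X_i-m^*)\big)\Big\}^2\xrightarrow{d}\chi^2_{2K-2}.
\]
\end{theorem}

\begin{proof}
Let $w$ minimize $\Omega_K$. By Lemmas \ref{str} and \ref{loc}, for each small $\rho$ it has no far component, with probability tending to one. Hence the quantity $\tau$ of every $E_j$ tends to zero. Let $k_j$ be the number of components near $j$. Let $s$ be obtained from $\sqrt nf_w$ by replacing each $E_j$ with its Taylor polynomial of degree $M$. Linear independence gives $\|s\|\asymp\sqrt n\max_j[E_j]$. By Lemma \ref{sum}(a), $|s_w-s|\le o(1)\|s\|e^{\varepsilon x^2}$. Then Lemma \ref{lik}(c), \eqref{tilde} and \eqref{vc} give
\begin{equation}\label{lan}
\ell_n(w)=Q_n(s)+o_p(1+\|s\|^2).
\end{equation}
Since $s$ lies in a fixed finite dimensional space, $\ell_n(w)\le O_p(1)-\|s\|^2/4$. Compare $w$ with a fixed representation of $p_0$ having $K$ positive weights. By \eqref{h}, both $\|s\|$ and $1/\min_ka_k$ are $O_p(1)$.

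Lemma \ref{mom} now applies to $E_j+a_j^*$. Its coefficients of orders $2k_j+1,\dots,M$ are $O(\tau^{2k_j+1})=O_p(\tau[E_j])$. Also $Ps=o_p(1)$, because $Pf_w=0$. So $s$ is within $o_p(1)$ of $V_{\mathbf k}$. Among $k_j$ weights with a given sum, equal weights minimize $-\sum\log a_k$. Therefore $\min\Omega_K$ is at least
\begin{equation}\label{val}
\min_{\mathbf k}\Big\{\sum_jk_j\big[h(na_j^*/k_j)+J(\theta_j^*)\big]-\max_{V_{\mathbf k}}Q_n\Big\}+o_p(1).
\end{equation}

Conversely, fix $\mathbf k$ and let $s=\sum P_jg_j/p_0$ maximize $Q_n$ on $V_{\mathbf k}$, so that $\|s\|=O_p(1)$. For each $j$, apply Lemma \ref{mom} with $k_j$ equal coefficients $\{a_j^*+n^{-1/2}P_j(0)\}/k_j$. It provides exponents for which $E_j$ agrees with $n^{-1/2}P_j$ up to order $2k_j$, and $\tau=O_p(n^{-1/(4k_j)})$. The higher order terms sum to $O(\tau^{2k_j+1})e^{\varepsilon x^2}=o_p(n^{-1/2})e^{\varepsilon x^2}$. Since $Ps=0$, the resulting positive combination of normal densities has mass $1+o_p(n^{-1/2})$. After normalization it lies in $\W$, its weights tend to $a_j^*/k_j$, and it satisfies \eqref{lan}. Hence $\min\Omega_K$ equals \eqref{val}.

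The same argument applies to $K_0$. Subtract the two expansions, and use \eqref{h} and Lemma \ref{red}.
\end{proof}

\begin{remark}
The argument also proves the theorem of \cite{KW} without the assumption on $b$. In that model $b$ has the prior $\mathcal N(0,\sigma^2)$. The fixed component has $J=0$ and $\Psi(t)=\log\Gamma(t+\phi)$. The free component has $J=b^2/(2\sigma^2)$, and its $\Psi$ has the additional term $-\frac12\log(1+\sigma^2t)$. Condition \eqref{J} holds, and for $\phi>1$ both penalties $h$ decrease like negative multiples of $\log u$. The span of $x$ replaces $V_{\mathbf k}$, since $f_w=abx+O(ab^2)e^{\varepsilon x^2}$. With $\xi=n^{-1/2}\sum X_i$, the statistic of \cite{KW} is thus
\[
\log n+\log B_2+\frac12\log\frac{\sigma^2}{2\pi}-\max_{0<a<1}\Big\{(\phi-1)\log a+\Big(\phi-\frac12\Big)\log(1-a)\Big\}-\frac{\xi^2}2+o_p(1).
\]
The arXiv version of \cite{KW} prints the opposite sign for $\log B_2$, and $2\phi-\frac32$ in place of $(2\phi-\frac32)\log(2\phi-\frac32)$.
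\end{remark}

\subsection{Asymptotic form of $\Delta_n$ when $\phi=3/2$}

Let $\Pi_1<\Pi_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Put
\begin{gather*}
I=\int_0^\infty\big\{e^{-J(m_++b,\lambda_0/2)}+e^{-J(m_--b,\lambda_0/2)}\big\}\frac{db}{\sqrt b},\\
b_n=\frac14\log\log n+\frac12\log\log\log n+\log\frac{(\lambda_0/2)^{1/4}I}{8\pi^{3/2}} .
\end{gather*}

\begin{theorem}
If $\phi=3/2$, then
\[
\Delta_n-\Delta_n^0+rb_n\xrightarrow{d}\sum_{l=1}^r\log\Pi_l .
\]
\end{theorem}

We first describe the components responsible for this limit. Let
\[
\psi_{\zeta,\kappa}(x)=\pi^{-1/4}\kappa^{1/2}e^{-\kappa^2(x-\zeta)^2/2},
\]
which has unit norm in $L^2(dx)$. With $\pm$ the sign of $\zeta$, define $\theta(\zeta,\kappa)$ by
\[
\lambda=\lambda_0/2+\kappa^2,\qquad\lambda m=\lambda_0m_\pm/2+\kappa^2\zeta .
\]
Then $g_\theta$ is proportional to $\psi_{\zeta,\kappa}\sqrt{p_\pm}$. We call this component a \emph{bump} if $(\zeta,\kappa)$ lies in
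\[
\mathcal B=\{R^{0.9}\le|\zeta|\le R-R^{0.9},\ \kappa\ge R^{-0.55},\ J(\theta(\zeta,\kappa))\le L^3\}.
\]
By \eqref{J}, $\kappa\to0$ uniformly on $\mathcal B$. So bumps are far, and their variance tends to $2/\lambda_0$. Bumps are \emph{separated} if their centers $\zeta$ are at least $R^{0.6}$ apart. For a two-sided Brownian motion $W$, put
\[
Z(\zeta,\kappa)=\int\psi_{\zeta,\kappa}\,dW,\qquad \Xi=\tfrac12\max(Z,0)^2-J(\theta(\zeta,\kappa))-b_n .
\]
The field $Z$ is the location-scale field of Siegmund and Worsley \cite{SW}.

\begin{lemma}\label{poi}
We have $\sup_{\mathcal B}|Z|=O_p(\sqrt L)$. For every $r\ge1$, the maximum $Y_{n,r}$ of $\sum_{k\le r}\Xi(\zeta_k,\kappa_k)$ over $r$ separated bumps converges in distribution to $-\sum_{l\le r}\log\Pi_l$.
\end{lemma}

\begin{proof}[Proof of Theorem 3]
Let $\W'$ consist of those $w\in\W$ that contain $r$ separated bumps.

\emph{Step 1: a bound outside $\W'$.} For a far component put $G=na_k^2g_{\theta_k}^2/p_0$. Since $0\le a_kg_{\theta_k}/p_0\le f_w-f_w^{\rm near}$, Lemma \ref{str} gives $\int_DG\le L^C$. On each of $[x_-,0]$ and $[0,x_+]$, $G$ is comparable to $na_k^2g_{\theta_k}^2/p_\pm$. This is the exponential of a quadratic with slope $O(L^3R)$. If the quadratic has no interior maximum, it is nondecreasing from any point towards one of the endpoints. On that half of $D$ we then have
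\[
G(x)\le L^C\min\{R,\ 1/\dist(x,\{x_-,0,x_+\})\}.
\]
Because $m_-\le m_+$, a strict interior maximum $\zeta$ occurs on at most one half. In that case $\theta_k=\theta(\zeta,\kappa)$, and $\kappa\le L^2(1+|\zeta|)^{-1/2}$ by \eqref{J}. Suppose that $\kappa\le\bar\kappa\le L^2$ and that $\zeta$ lies in an interval $A$ of length $1/\bar\kappa\le R$. Then on that half
\[
G(x)\le L^C\min\{\bar\kappa,\ 1/\dist(x,A)\}.
\]
Both bounds have integral at most $L^C$ over $D$. By \eqref{vc}, the functions $\sqrt na_kg_{\theta_k}1_D/p_0$ belonging to one interval $A$, or having no interior maximum, are covered by $L^C$ balls of radius $L^{-5}$.

We count the intervals, up to factors $L^C$. All far components require $R^{1/2}$ intervals. The cases $|\zeta|<R^{0.9}$, $|\zeta|>R-R^{0.9}$ and $\kappa<R^{-0.55}$ require $R^{0.45}$, $R^{0.4}$ and $R^{0.45}$. Bumps within $R^{0.6}$ of a given bump require $R^{0.15}$. The near part $\sqrt nf_w^{\rm near}1_D$ requires $L^C$ balls, by Lemma \ref{str} and \eqref{vc}.

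There are at most $r$ far components. So $\W\setminus\W'$ contains an $L^{-4}$-net, for the distance $\|s_w-s_{w'}\|$, with at most $L^CR^{r/2-1/20}$ points. Apply $\mathbb Ee^{\tilde\ell_n}\le1$ on the net, and then Lemma \ref{lik}(b) and \eqref{tilde}. Since $h$ is bounded and $\log R=L/2+O(1)$,
\begin{equation}\label{bad}
\inf_{\W\setminus\W'}\Omega_K\ge-\Big(\frac r4-\frac1{40}\Big)L-O_p(\log L).
\end{equation}

\emph{Step 2: an expansion on $\W'$.} Call a quantity negligible if it is uniformly $O(R^{-N})$ for every $N$. For a bump, write $\sqrt na_kg_{\theta_k}=z_k\psi_k\sqrt{p_\pm}$ and $v_k=\psi_k\sqrt{p_\pm}1_D/p_0$. Outside $|x-\zeta_k|<R^{0.6}/2$, the function $\psi_k$ and its derivative have negligible Gaussian tails. Inside, $p_\pm/p_0-1$ and its derivative are negligible, and so is $1/(np_0)$ by \eqref{tail}. Also $np_0\ge1$ and $|(\log v_k)'|\le CR$ on $D$. Consequently the following quantities are negligible:
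\begin{itemize}
\item $\int\psi_k\sqrt{p_\pm}$, $\int_{D^c}\psi_k^2$, $P(v_ke^{\varepsilon x^2})$, $\|v_k\|-1$, and $P(v_kv_l)$ for $k\ne l$;
\item the supremum and the total variation of $v_k/\sqrt n$;
\item $\int(1+|x|)\,|d(v_k\sqrt{p_0}-\psi_k)|$.
\end{itemize}
In particular $z_k\le L^C$, so $\sqrt na_k$ and $\sup_D|f_w|$ are negligible. By the Cauchy--Schwarz inequality, so is $n\int_{D^c}a_kg_{\theta_k}$. If $z_k\ge1$, integration over $|x-\zeta_k|\le1$ gives $na_k\to\infty$.

By \cite{KMT}, the empirical distribution process can be coupled with a $P$-Brownian bridge, with uniform error $O_p(n^{-1/2}\log n)$. The integral of $v$ against this bridge has the form $\int v\sqrt{p_0}\,dW-Pv\int\sqrt{p_0}\,dW$. Integrate by parts and use $\sup_x|W(x)|/(1+|x|)<\infty$. This gives $\G v_k=Z_k+O_p(1/R)$ uniformly on $\mathcal B$, where $Z_k=Z(\zeta_k,\kappa_k)$.

Let $\bar a$ be the total weight of the bumps. Form $w'$ by deleting them and renormalizing, so that
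\[
s_w=(1-\bar a)s_{w'}-\sqrt n\,\bar a1_D+\sum_kz_kv_k .
\]
The terms on the right are orthogonal up to negligible errors. Whenever $w\in\W'$ and $w'\in\W$, Lemma \ref{lik}(c), \eqref{tilde} and \eqref{vc} therefore give, uniformly,
\begin{equation}\label{good}
\Omega_K(w)=\Omega_{K_0}(w')+\sum_{k=1}^r\Big\{h(na_k)+J(\theta_k)-z_kZ_k+\frac{z_k^2}2\Big\}+o_p(1).
\end{equation}

\emph{Step 3: optimization.} Let $w'$ minimize $\Omega_{K_0}$, and add the bumps attaining $Y_{n,r}$, with $z_k=Z_k$. By Lemma \ref{poi} each of them has $\Xi=O_p(1)$, so $z_k\to\infty$, while $z_k=O_p(\sqrt L)$. The result lies in $\W'$ by \eqref{mod}. Thus \eqref{good} and \eqref{h} give
\begin{equation}\label{up}
\min\Omega_K\le\min\Omega_{K_0}-r\log(4\pi^{3/2})-rb_n-Y_{n,r}+o_p(1).
\end{equation}

Now let $w$ minimize $\Omega_K$. Since $\min\Omega_{K_0}\le C$, \eqref{bad} and \eqref{up} force $w\in\W'$. Orthogonality gives $\|s_w-s_{w'}\|\le\|s_w\|+1\le3H(w)+1$, so $w'\in\W$ by \eqref{mod}. Every summand in \eqref{good} is at least $-b_n-O_p(1)$, and a summand with $z_k<1$ is at least $-O_p(\sqrt L)$. By \eqref{up}, all $z_k\ge1$ with probability tending to one. Hence $h(na_k)\to-\log(4\pi^{3/2})$. Minimizing \eqref{good} over $z_k$ gives the reverse of \eqref{up}. Lemmas \ref{red} and \ref{poi} finish the proof.
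\end{proof}

\section{Construction of the test}

Let $K_0=1$, and let $\hat\theta$ consist of the sample mean and the inverse sample variance. The constants in Theorems 2 and 3 are continuous in $\theta^*$, so $\hat\theta$ may be substituted. For $\phi>3/2$, a test of asymptotic level $\alpha$ rejects homogeneity when
\[
\Delta_n<\Delta_n^0+(K-1)J(\hat\theta)+\Big(\phi-\frac32\Big)K\log K-\frac12\chi^2_{2K-2,1-\alpha},
\]
where the last symbol is the $1-\alpha$ quantile. For $\phi=3/2$ and $K=2$, the threshold is $\Delta_n^0-b_n+\log(-\log(1-\alpha))$. For $\phi<3/2$, Theorem 1 shows that the constant order term has no fluctuation on which to base a threshold.

These statements concern the global minimum, which the VB-EM algorithm need not find. We have not examined finite sample accuracy. The scale $\log\log n$ suggests very slow convergence at the critical point, so $\phi>3/2$ is the natural choice in practice.

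\section{Conclusion}

We determined the variational Bayes test statistic to constant order for univariate normal mixtures with unknown variances, in every phase. For homogeneity, the remainder is deterministic below the critical point, of chi-square type above it, and of extreme value type at it. Multivariate components with unknown covariance matrices are a natural next problem.

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{sum}]
We use the Bautin ideal method, as in Fran\c{c}oise and Yomdin \cite{FY}. The $A_i$ are polynomials in the $c_k,\alpha_k,\beta_k$. By Hilbert's basis theorem, their ideal is generated by $A_0,\dots,A_M$ for some $M\ge2K$. Take a monic Gr\"obner basis for the lexicographic order. Give each variable a radius at least one, and let the norm of a polynomial be the sum of the absolute values of its terms at these radii. Choose the radii so that, in each basis element, the nonleading part has at most half the norm of the leading term.

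A division step that removes a term of norm $\nu$ then lowers the norm of the remainder by at least $\nu/2$. So the absolute values of the quotient coefficients sum to at most twice the norm of $A_i$. On the unit cube this gives $|A_i|\le e_i[E]$, where $e_i$ is $C$ times the norm of $A_i$. The generating function shows that $\sum e_i|x|^i\le Ce^{Cx^2}$. Rescaling the $c_k$ and $x$ gives, in general,
\begin{equation}\label{bau}
|A_i|\le e_i\max_{j\le M}\tau^{i-j}|A_j|\qquad(i>M).
\end{equation}

If $\tau\le\tau_0\le1$, the right side is at most $e_i\tau\tau_0^{i-M-1}[E]$. Summing with $\tau_0$ small proves (a). The functions with $\tau\le1$ and $[E]=1$ form a normal family of entire functions, with no zero limit. Hence $\sup_{[0,1]}|E|\ge c$ and $\sup_{[0,1]}|E'|\le C$, which proves (b).

For (c), let $C(t)$ be the best constant over $\tau\le t$, and suppose that $C(t)=\infty$. Take a sequence with $[E]/[E^\circ]\to0$ along which all exponents converge. Let $E_q$ collect the terms whose exponent tends to the quadratic $q$. Each group is a union of such classes. Normalize so that $\max_q[e^{-q}E_q]=1$. Then $[E]\to0$, so $E\to0$ pointwise by \eqref{bau}. By (a), along a subsequence the functions $e^{-q}E_q$ tend to polynomials $P_q$, not all zero. But $\sum P_qe^q=0$ is impossible, since one term dominates at $+\infty$. Thus $C(t)$ is finite. It is nondecreasing and, by the Tarski--Seidenberg theorem, semialgebraic. It therefore grows at most polynomially.
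\end{proof}

\begin{proof}[Proof of Lemma \ref{str}]
Let $T(w),T(w')\le T$. On an interval of length $c/\{T(1+|x|)\}$ with endpoint $x$, the densities $p_w,p_{w'},p_0$ vary by bounded factors. After rescaling this interval to $[0,1]$, Lemma \ref{sum}(b) applies to their differences. Integrating over the subinterval it provides, we get
\begin{align}
np_0(x)\big(\sqrt{1+f_w(x)}-1\big)^2&\le CT(1+|x|)H(w)^2,\label{e1}\\
np_0(x)\big(f_w(x)-f_{w'}(x)\big)^2&\le CT(1+|x|)\|s_w-s_{w'}\|^2\qquad(x\in D).\label{e2}
\end{align}
For \eqref{e2} the interval is chosen inside $D$.

On $\W$ we have $T(w)\le CL^3$. By \eqref{e1} and \eqref{tail}, $|f_w|\le L^C$ on $D$, and therefore $\|s_w\|\le L^CH(w)$. By \eqref{e1} again, $|p_w-p_0|\le n^{-1/2}L^C$ on $[0,1]$. After rescaling, Lemma \ref{sum}(b) gives $[p_w-p_0]\le n^{-1/2}L^C$. By part (c), the same bound holds for each linked group. Part (a) then gives the bound on $E_j$.

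A far group has positive terms, so $a_kg_{\theta_k}(0)\le n^{-1/2}L^C$. Finally, $g_{\theta_k}(0)\ge e^{-CL^3}$ by \eqref{J}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lik}]
(a) Put $q_w=\log(1+f_w/2)$ and $l=\log T_n$. Concavity gives $\ell_n(w)\le2\sum q_w(X_i)$. The Kullback--Leibler divergence dominates the squared Hellinger distance, so $nPq_w\le-cH(w)^2$. As $q_w\ge-\log2$, also $nP(q_w1_D)\le1-cH(w)^2$. Moreover
\[
|q_w|\le C\log\big(1+|\sqrt{1+f_w}-1|\big).
\]
Consider the functions $q_w1_D$ with $T(w)\le T_n$ and $H(w)\le u$, where $u\ge1$. We may take $\sigma=Cu/\sqrt n$. By \eqref{e1} and \eqref{tail}, $\Lambda\le Cl$ and $\|\Phi\|_\infty\le C\log(uT_n)$. So by \eqref{max}, the supremum $S(u)$ of $|\sqrt n\,\G(q_w1_D)|$ has mean at most $C(ul+l^2)$. It follows that $\sum_{i\ge0}2^{-3i/2}S(2^il)=O_p(l^2)$. Hence, uniformly in $w$,
\[
\ell_n(w)\le-cH(w)^2+O_p(l^2)\{1+H(w)/l\}^{3/2}.
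\]
Young's inequality proves (a).

(b) Let $\|s_w-s_{w'}\|\le\delta$ and $q=\{\log(1+f_w)-\log(1+f_{w'})\}1_D$. Then $|q|\le2|f_w-f_{w'}|1_D$. By \eqref{e2} and \eqref{tail} we may take $\sigma=2\delta/\sqrt n$, $\Lambda\le CL$ and $\|\Phi\|_\infty\le C\delta L^2$. So $\mathbb E\sup|\sqrt n\,\G q|\le C\delta L^3$. The deterministic part of $\tilde\ell_n(w)-\tilde\ell_n(w')$ is bounded by
\[
CnP\big\{|f_w-f_{w'}|\min(1,|f_w|+|f_{w'}|)1_D\big\}\le C\delta\{H(w)+H(w')\}\le C\delta L^3 .
\]
Take $\delta=L^{-4}$.

(c) Let $q=\{\log(1+f_w)-f_w\}1_D$. Then $|q|\le|f_w|1_D/\log n$ and $\|s_w\|\le3L^3$. The calculation in (b), with $p_{w'}=p_0$ and $\delta=3L^3/\log n$, gives $\sup|\sqrt n\,\G q|=o_p(1)$. Taylor's formula gives $nPq=-\|s_w\|^2/2+O(L^6/\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{loc}]
We compare $w$ with a fixed representation $w^0$ of $p_0$. We give $w^0$ exactly $r$ zero weights if $\phi\le3/2$, and none otherwise. Note that $h(u)=(\frac32-\phi)\log(1+u)+O(1)$.

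The trivial bound $\ell_n(w)\le\frac n2\log T(w)+O_p(n)$ and \eqref{J} give $T(w)\le n^2$ with probability tending to one. Lemma \ref{lik}(a) with $T_n=n^2$ then gives $T(w)+H(w)^2=O_p(\log^2n)$.

It follows that at least $K_0$ weights are bounded away from zero. Otherwise $p_0$ would be an $L^1$ limit of mixtures with fewer than $K_0$ components. Their components of nonvanishing weight would be tight and uniformly integrable, and so would converge along a subsequence to normal densities. This contradicts the linear independence of normal densities.

Lemma \ref{lik}(a) with $T_n=\log^3n$ now yields
\[
cH(w)^2+\sum_kJ(\theta_k)+\Big(\frac32-\phi\Big)\sum_k\log\frac{1+na_k}{1+na_k^0}\le O_p(L^2).
\]
Up to $O(1)$, the last term is $(\frac32-\phi)\sum\log(1+na_k)$ over the $r$ smallest weights if $\phi\le3/2$. Otherwise it is $(\phi-\frac32)\sum_k\log\{(1+n)/(1+na_k)\}$. All summands are bounded below, so each is $O_p(L^2)$.
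\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
We claim that $\sum_{l\le N}P_lg_{\theta_l}$ with $\deg P_l\le1$ changes sign at most $2N-1$ times, and at most $2N-2$ times if all $P_l$ are constant. The second bound and the deconvolution idea are due to Kalai, Moitra and Valiant \cite{KMV}.

Small perturbations do not lower the count, so we may assume distinct variances. The case $N=1$ is clear. Let $g_{\theta_N}$ have the smallest variance $v$. The sum of the other terms is the convolution of $\mathcal N(0,v)$ with a function of the same kind having $N-1$ terms. Redefine that function to be constant on each half of $[m_N-\delta,m_N+\delta]$. This adds at most two sign changes. With constants of the form $u/(2\delta)\pm u'/\delta^2$, the convolution tends pointwise to the full sum as $\delta\to0$. Neither Gaussian convolution \cite{Kar} nor a pointwise limit increases the number of sign changes. The claim follows by induction.

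Now let $E=\sum_{l\le N}(u_l+u_l'x)e^{\alpha_lx+\beta_lx^2}$ be nonzero. After multiplication by $e^{Cx^2}$, it is the Laplace transform of a function as above. If $E$ has a zero of order $d$ at the origin, that function is orthogonal to all polynomials of degree less than $d$, and so changes sign at least $d$ times. Hence $d\le2N-1$, and $d\le2N-2$ if all $u_l'=0$.

If $A_1=\dots=A_{2k}=0$, then $\sum c_le^{\alpha_lx+\beta_lx^2}-\sum c_l$ has $k+1$ terms and a zero of order at least $2k+1$. So it vanishes identically, and positivity of the $c_l$ gives $\tau=0$. The scaling $(\alpha,\beta)\mapsto(t\alpha,t^2\beta)$ multiplies $A_i$ by $t^i$. Compactness of $\{\tau=1\}$ now proves the inequality. In particular, the map is proper.

A null vector $(u,u')$ of its Jacobian matrix makes $\sum c_l(u_l+u_l'x)e^{\alpha_lx+\beta_lx^2}$ vanish to order at least $2k$, hence identically. So the Jacobian is nonzero when the $k$ points $(\alpha_l,\beta_l)$ are distinct. This set is connected and dense, so the Jacobian never changes sign. By Sard's theorem the image contains a regular value. The degree is therefore nonzero, and the map is onto.
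\end{proof}

\begin{proof}[Proof of Lemma \ref{poi}]
The smooth unit variance field $Z$ is invariant in law under $(\zeta,\kappa)\mapsto(t\zeta+t',\kappa/t)$, $t>0$. Its partial derivatives are uncorrelated, with variances $\kappa^2/2$ and $1/(2\kappa^2)$. The tail formula for locally stationary Gaussian fields (\cite[Theorem 2.1]{ChL}; see \cite{SW} for this field) gives
\begin{equation}\label{sw}
\mathbb P\Big(\sup_AZ>z\Big)\sim\tfrac12|A|(2\pi)^{-3/2}ze^{-z^2/2}\qquad(z\to\infty)
\end{equation}
for each finite union $A$ of compact rectangles in $\{\kappa>0\}$, where $|A|$ is its area.

Put $u=\zeta/R$ and $v=\kappa\sqrt R$, so that $d\zeta\,d\kappa=\sqrt R\,du\,dv$. On compact sets with $u\neq0$, $J(\theta(\zeta,\kappa))$ converges uniformly to $j(u,v)=J(m_\pm+2uv^2/\lambda_0,\lambda_0/2)$. The substitution $b=2|u|v^2/\lambda_0$ shows that
\begin{equation}\label{bn}
e^{b_n}=\frac{\sqrt{LR}}{8\pi^{3/2}}\int_{-1}^1\int_0^\infty e^{-j(u,v)}\,dv\,du .
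\end{equation}

Tile the half plane by the rectangles $[l2^{-i},(l+1)2^{-i}]\times[2^i,2^{i+1}]$, on all of which $\sup Z$ has the same law. At most $L^C\sqrt R$ tiles meet $\mathcal B$, so $\sup_{\mathcal B}|Z|=O_p(\sqrt L)$. These tiles have $\zeta$-width at most $2R^{0.55}$, and $J\ge c|u|v^2-C$ by \eqref{J}. Fix $x\in\mathbb R$. By \eqref{sw}, each such tile satisfies
\begin{equation}\label{tile}
\mathbb P\Big(\sup_{\text{tile}\,\cap\,\mathcal B}\Xi>x\Big)\le C_x\iint_{\text{tile}}e^{-c|u|v^2}\,du\,dv .
\end{equation}
The integrand is integrable over $|u|\le1$, $v>0$.

Cut the range of $\zeta$ into blocks of length about $R^{0.7}$, separated by gaps of length $R^{0.6}$. Let $\Xi_1,\Xi_2,\dots$ be the block maxima of $\Xi$ on $\mathcal B$. By \eqref{tile}, $\max_l\mathbb P(\Xi_l>x)\to0$, and the probability that $\Xi>x$ somewhere in the gaps tends to zero. We show that
\begin{equation}\label{mean}
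\sum_l\mathbb P(\Xi_l>x)\to e^{-x}.
\end{equation}

By \eqref{tile}, at an arbitrarily small cost we may restrict $(|u|,v)$ to a compact rectangle in $(0,1)\times(0,\infty)$. Divide this region into cells of size $\delta\sqrt R\times\delta/\sqrt R$ in $(\zeta,\kappa)$. By invariance, the cells are of finitely many fixed types. The relevant levels satisfy $z^2=2b_n+O(1)\sim L/2\sim\log R$. By \eqref{sw} and \eqref{bn}, the sum of the exceedance probabilities of the cells tends to $e^{-x}$, if we let $n\to\infty$, then $\delta\to0$, and then enlarge the rectangle.

It remains to bound pairs of cells in one block. There are $O(\sqrt R)$ pairs within $\zeta$-distance $C\sqrt R$, again of finitely many types. Applying \eqref{sw} to both cells and their union shows that a joint exceedance has probability $o(R^{-1/2})$. There are $O(R^{0.7})$ other pairs, and for large $C$ their correlations are at most $0.1$. Borell's inequality for the sum of the two fields bounds a joint exceedance by $\exp\{-(2z-C)^2/4.4\}\le R^{-0.9}$. Both totals vanish, and Bonferroni's inequality proves \eqref{mean}. We have also shown that, with probability tending to one, no block contains two separated exceedances of $x$.

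Finally, truncate $\psi_{\zeta,\kappa}$ at distance $R^{0.6}/2$ from $\zeta$. This makes the blocks independent. By integration by parts, it changes $Z$ by a negligible multiple of $\sup_t|W(t)|/(1+|t|)$. That variable has Gaussian tails, so \eqref{mean} is unaffected. The block maxima therefore converge to a Poisson process with intensity $e^{-x}dx$, whose ordered points are $-\log\Pi_l$. When $r$ block maxima exceed $x$, the gap and pair estimates show that $Y_{n,r}$ is the sum of the $r$ largest, outside an event of vanishing probability. Let $x\to-\infty$.
\end{proof}

\end{document}
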